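\documentclass[pra,twocolumn,floatfix,aps,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\BS}{\widehat S}
\newcommand{\eb}{\mathsf{e}}

\begin{document}

\title{Classical correlations in the characterization of the quantum relative entropy\\ and in the catalytic second law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming, Gallego and Eisert characterized the quantum relative entropy by continuity, data processing, additivity and super-additivity, and linked the last axiom to catalysts that become correlated. We ask which correlations are needed, for finite-dimensional systems and Gibbs-preserving maps. The characterization survives if super-additivity is demanded only of classically correlated states. The associated second law, later proved by Shiraishi and Sagawa, does not survive this restriction. We find the exact work cost of forming a full-rank state when the catalyst may end up only classically correlated with the system. It is given by a single-letter formula involving a complex interpolation norm, and it exceeds the free energy whenever the state does not commute with its Hamiltonian. On one qubit the cost can be arbitrarily large while the free energy is arbitrarily small. In contrast, every transition to a full-rank state of strictly lower free energy can be performed with a catalyst that stays separable from the system. It can also be performed with a marginal catalyst whose parts become only classically correlated.
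\end{abstract}

\maketitle

\section{Introduction}

The quantum relative entropy
\begin{equation}
S(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)
\end{equation}
is the free energy of $\rho$ above equilibrium, in units of $k_BT$, when $\sigma$ is the Gibbs state. Throughout, Hilbert spaces are finite dimensional and logarithms are natural. An \emph{object} is a pair of states $(\rho,\sigma)$ in which $\sigma$ has full rank. Using a theorem of Matsumoto \cite{Matsumoto}, Wilming, Gallego and Eisert \cite{WGE} proved that a real function $f$ on objects is a multiple of $S$ if it has the following properties.
\begin{enumerate}
\item\label{p:cont} \emph{Continuity} of $f(\rho,\sigma)$ in $\rho$.
\item\label{p:dpi} \emph{Data processing}: $f$ does not increase when one channel is applied to both arguments.
\item\label{p:add} \emph{Additivity} under tensor products of objects.
\item\label{p:super} \emph{Super-additivity}: if $\rho_{12}$ has marginals $\rho_1,\rho_2$, then
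\begin{equation}
f(\rho_{12},\sigma_1\otimes\sigma_2)\geq f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2).
\end{equation}
\end{enumerate}
They interpreted Property \ref{p:super} as monotonicity under processes in which a catalyst becomes correlated, either internally (\emph{marginal catalysis}) or with the system (\emph{correlated catalysis}). For states diagonal in energy, the free energy was known to govern marginal catalysis \cite{LMP}, and they asked whether it also governs correlated catalysis. This second law was proved by M\"uller for diagonal states \cite{Mueller} and by Shiraishi and Sagawa in general \cite{SS}, up to an arbitrarily small error. The error can be removed if the target has full rank and the free energy strictly decreases \cite{Shiraishi}. On the axiomatic side, Longo has extended the characterization to von Neumann algebras \cite{Longo}, Gour has given one based on a different principle \cite{Gour}, and Roy has described the large family of divergences that remains without Property \ref{p:super} \cite{Roy}.

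Both the characterization of Refs.\ \cite{WGE,Longo} and the second law of Ref.\ \cite{SS} admit arbitrary quantum correlations. It is known that the \emph{amount} of correlation in the second law can be made small \cite{SS}, at a price in the size of the catalyst \cite{RT}. Particular final states with equal marginals are compared in Ref.\ \cite{Gunhan}. We are not aware of earlier work that determines what happens when the \emph{kind} of correlation is restricted and the catalyst is otherwise arbitrary.

This is the question addressed here. Call a multipartite state \emph{classically correlated} if it is diagonal in a product of orthonormal bases, which need not be energy eigenbases. We show the following.
\begin{itemize}
\item Property \ref{p:super} is needed only for classically correlated states (Theorem \ref{thm:unique}). The reason is that, for full-rank targets, marginal catalysis attains the second law with classical correlations alone (Theorem \ref{thm:marginal}).
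\item For full-rank targets, correlated catalysis attains the second law without entanglement between system and catalyst (Theorem \ref{thm:sep}).
\item It does not do so without discord \cite{OZ}. Our main result is the exact work cost of forming a full-rank state under this restriction (Result \ref{res:cost}). The cost equals the free energy only if the state commutes with its Hamiltonian. For every $E\geq2$ there is a qubit object with free energy at most $3/E$ and cost at least $E-2\log E$.
\end{itemize}

Several of our tools are borrowed. These are Matsumoto's reverse test \cite{Matsumoto}, the swap argument of Ref.\ \cite{WGE}, catalysts with a clock register \cite{Duan,SS}, a ladder for storing work \cite{SSP}, the removal of small errors by mixing \cite{Wilming,Shiraishi}, and the universal permutation-invariant state \cite{Hayashi,CKR}. For complex interpolation applied to states and entropies see Refs.\ \cite{Kosaki,SBT,Roy}. The new ingredient is an interpolation norm adapted to an eigenbasis of the target, for which we prove matching upper and lower bounds.

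\section{Axiomatic derivation from classical correlations}

We first state the strengthened characterization.

\begin{theorem}[Uniqueness from classical correlations]\label{thm:unique}
Let $f$ be a real function on objects with Properties \ref{p:cont}--\ref{p:add}. Suppose that Property \ref{p:super} holds for all classically correlated $\rho_{12}$ and all full-rank $\sigma_1,\sigma_2$. Then $f=CS$ for a constant $C\geq0$.
\end{theorem}

The natural competitor is the Belavkin--Staszewski entropy \cite{BS},
\begin{equation}
\BS(\rho\|\sigma)=\tr\sigma\,\phi(\sigma^{-1/2}\rho\,\sigma^{-1/2}),\quad \phi(r)=r\log r .
\end{equation}
For full-rank $\rho$ it equals $\tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})$. It has Properties \ref{p:cont}--\ref{p:add}, is convex, and agrees with $S$ on commuting pairs \cite{Matsumoto,HM}, but it is not super-additive \cite{BCP}. It shows that one cannot weaken the hypothesis of Theorem \ref{thm:unique} further by asking the local bases to diagonalize $\sigma_1$ and $\sigma_2$. Indeed, if $\rho_{12}=\sum_yp_y\,\rho^y\otimes\proj y$ and $\sigma_2$ is diagonal in the basis $\{\ket y\}$, then
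\begin{equation*}
\BS(\rho_{12}\|\sigma_1\otimes\sigma_2)=\BS(\rho_2\|\sigma_2)+\sum_yp_y\BS(\rho^y\|\sigma_1),
\end{equation*}
and Property \ref{p:super} follows from convexity.

We will use the \emph{reverse test} of a pair of full-rank states $\Gamma,\Sigma$ \cite{Matsumoto}. Diagonalize $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}=\sum_ir_i\proj{u_i}$ and set $q_i=\bra{u_i}\Sigma\ket{u_i}$, $p_i=r_iq_i$ and $\ket{v_i}=\Sigma^{1/2}\ket{u_i}/\sqrt{q_i}$. The $\ket{v_i}$ are linearly independent unit vectors, $p$ and $q$ are strictly positive distributions, and
\begin{equation}\label{eq:reverse}
\begin{gathered}
\Gamma=\sum_ip_i\proj{v_i},\qquad\Sigma=\sum_iq_i\proj{v_i},\\
\BS(\Gamma\|\Sigma)=S(p\|q).
\end{gathered}
\end{equation}

The next quantity measures how far classical correlations can lower $\BS$. Call a matrix-valued function \emph{admissible} if it is bounded and continuous on the strip $0\leq\re z\leq1$ and analytic in its interior. We write $\norm\cdot_p$ for the Schatten norms and $\norm\cdot$ for the norm of a vector.

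\begin{definition}[Interpolation divergence]
Let $\rho,\sigma$ have full rank and let $\eb=\{\ket x\}$ be an orthonormal eigenbasis of $\rho$. For a matrix $M$ put
\begin{equation}
N_0(M)=\sum_x\norm{\bra xM},\quad N_1(M)=\norm{\sigma^{-1/2}M}_2 .
\end{equation}
For $0<\theta<1$ let
\begin{equation}
N_\theta(M)=\inf_F\ \max_{j=0,1}\ \sup_{t\in\mathbb R}N_j(F(j+it)),
\end{equation}
where $F$ is admissible with $F(\theta)=M$. We define
\begin{equation}
S_\eb(\rho\|\sigma)=\inf_{0<\theta<1}\frac2\theta\log N_\theta(\rho).
\end{equation}
\end{definition}

Thus $N_\theta$ is the complex interpolation norm between $N_0$ and $N_1$ \cite{BL}. The definition involves one copy of the system and no ancilla.

\begin{theorem}[Properties of $S_\eb$]\label{thm:Se}
Let $\rho,\sigma$ have full rank and let $\eb$ be an eigenbasis of $\rho$.
\begin{enumerate}
\item[(i)] If a state $\eta=\sum_x\proj x\otimes\eta_x$ has marginals $\rho$ and $\gamma$, then for every full-rank state $\tau$,
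\begin{equation}\label{eq:chain}
\BS(\eta\|\sigma\otimes\tau)\geq S_\eb(\rho\|\sigma)+\BS(\gamma\|\tau).
\end{equation}
\item[(ii)] Let $R>S_\eb(\rho\|\sigma)$. For all large $n$ there is a full-rank state $\Gamma$, diagonal in $\eb^{\otimes n}$ and with all $n$ marginals equal to $\rho$, such that $\BS(\Gamma\|\sigma^{\otimes n})<nR$.
\item[(iii)] $S(\rho\|\sigma)\leq S_\eb(\rho\|\sigma)\leq\BS(\rho\|\sigma)$. If $[\rho,\sigma]\neq0$, there is $\delta>0$ such that $S_{\tilde\eb}(\tilde\rho\|\sigma)\geq S(\tilde\rho\|\sigma)+\delta$ for all $\tilde\rho$ in a neighborhood of $\rho$ and all eigenbases $\tilde\eb$ of $\tilde\rho$.
\item[(iv)] There are eigenbases $\eb_m$ of $\rho^{\otimes m}$ with
\begin{equation}
\lim_{m\to\infty}\frac1mS_{\eb_m}(\rho^{\otimes m}\|\sigma^{\otimes m})=S(\rho\|\sigma).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:Se}. We derive Theorem \ref{thm:unique} from parts (ii) and (iv) through a statement about transitions. A \emph{Gibbs-preserving (GP) map} between systems with Gibbs states $\sigma$ and $\sigma'$ is a channel $G$ with $G(\sigma)=\sigma'$. We restrict the marginal catalysis of Refs.\ \cite{LMP,WGE} as follows.

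\begin{definition}[Classical marginal catalysis]
We write $(\rho,\sigma)\Rightarrow(\rho',\sigma')$ if there are objects $(\gamma_j,\tau_j)$, $j=1,\dots,k$, and a channel $G$ such that
\begin{align*}
G(\rho\otimes\gamma_1\otimes\dots\otimes\gamma_k)&=\rho'\otimes\tilde\gamma,\\
G(\sigma\otimes\tau_1\otimes\dots\otimes\tau_k)&=\sigma'\otimes\tau_1\otimes\dots\otimes\tau_k,
\end{align*}
where $\tilde\gamma$ is classically correlated with marginals $\gamma_1,\dots,\gamma_k$.
\end{definition}

\begin{theorem}[Second law for classical marginal catalysis]\label{thm:marginal}
If $\rho'$ has full rank and $S(\rho\|\sigma)>S(\rho'\|\sigma')$, then $(\rho,\sigma)\Rightarrow(\rho',\sigma')$.
\end{theorem}

The proof uses a known theorem and an elementary lemma.

\begin{theorem}[Asymptotic conversion \cite{Matsumoto,BST,WW}]\label{thm:asym}
If two objects satisfy $S(\rho\|\sigma)>S(\rho'\|\sigma')$, there are channels $G_k$ with $G_k(\sigma^{\otimes k})=\sigma'^{\otimes k}$ and $\norm{G_k(\rho^{\otimes k})-\rho'^{\otimes k}}_1\to0$.
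\end{theorem}

\begin{lemma}[Small corrections]\label{lem:corr}
Let $\rho\neq\sigma$ and let $\sigma'$ have full rank. For all states $\tilde\rho$ close enough to $\rho$ and $r$ close enough to $\sigma'$, some channel maps $(\tilde\rho,\sigma)$ to $(r,\sigma')$.
\end{lemma}
\begin{proof}
Choose a Hermitian $O$ with $\tr O\sigma=0$ and $\tr O\rho=1$. Measure $O$, and on outcome $o$ prepare $\sigma'+o\,(r-\sigma')/\tr(O\tilde\rho)$. This is a state under the stated assumptions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marginal}]
We begin with three rules.

(a) The relation $\Rightarrow$ contains all GP maps. It is transitive and compatible with tensor products, as one sees by placing catalysts side by side.

(b) If $\Gamma$ is classically correlated with marginals $\Gamma_j$, then $(\Gamma,\bigotimes_j\sigma_j)\Rightarrow\bigotimes_j(\Gamma_j,\sigma_j)$. Take the right-hand side as the catalyst and swap it with the system \cite{WGE}.

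(c) If $(\rho,\sigma)^{\otimes N}\Rightarrow(\rho',\sigma')^{\otimes N}$, then $(\rho,\sigma)\Rightarrow(\rho',\sigma')$. To see this, add to the catalyst one part in the state
\begin{equation}
\frac1N\bigoplus_{l=0}^{N-1}\rho^{\otimes l}\otimes\rho'^{\otimes(N-1-l)},
\end{equation}
whose Gibbs state is the same expression in $\sigma,\sigma'$. Measure $l$. If $l<N-1$, store the input, hand out a copy of $\rho'$ and move to sector $l+1$. If $l=N-1$, run the $N$-copy transition, hand out one copy and move to sector $0$. This map is GP, preserves all marginals of the catalyst, and leaves the output uncorrelated. In each sector the old parts are in the state $\tilde\gamma$ or in the product of its marginals. These are diagonal in the same product basis, so the final catalyst is classically correlated.

By Theorem \ref{thm:Se}(iv) there are $m$ and $\eb_m$ with $S_{\eb_m}(\rho'^{\otimes m}\|\sigma'^{\otimes m})<mS(\rho\|\sigma)$. Part (ii) then gives a classically correlated state $\Gamma$ of $n$ blocks, each with marginal $\rho'^{\otimes m}$, such that $\BS(\Gamma\|\sigma'^{\otimes N})<NS(\rho\|\sigma)$ for $N=mn$. Let $(p,q)$ be its reverse test. By \eqref{eq:reverse} and (b),
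\begin{equation}
(p,q)\Rightarrow(\Gamma,\sigma'^{\otimes N})\Rightarrow(\rho',\sigma')^{\otimes N}.
\end{equation}
In view of (a) and (c), it remains to show that $(\rho,\sigma)^{\otimes Nk}\Rightarrow(p,q)^{\otimes k}$ for some $k$.

This is trivial if $p=q$. Otherwise write $p=(1-\delta)p'+\delta q$, with $\delta>0$ so small that $p'$ is a distribution and $S(p'\|q)<NS(\rho\|\sigma)$. Theorem \ref{thm:asym} converts $\rho^{\otimes Nk}$ into a state whose $k$ marginals $\tilde p_j$ are arbitrarily close to $p'$. For large $k$, Lemma \ref{lem:corr} gives channels $G_j$ that fix $q$ and send $\tilde p_j$ to $q+(1-\delta)(p'-\tilde p_j)/\delta$. Apply $(1-\delta)\,\mathrm{id}+\delta G_j$ to the $j$-th factor and then dephase each factor. The result is classically correlated with all marginals equal to $p$, and (b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
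Additivity makes $f$ vanish on the one-dimensional object, so $f\geq0$ by data processing. A classically correlated state is classically correlated across every cut, and so are its marginals. We may therefore apply the restricted Property \ref{p:super} repeatedly to get $f(\tilde\gamma,\bigotimes_j\tau_j)\geq\sum_jf(\gamma_j,\tau_j)$. Together with Properties \ref{p:dpi} and \ref{p:add}, this shows that $f$ does not increase along $\Rightarrow$.

Let $X,Y$ be objects with full-rank first argument and $S(X),S(Y)>0$. By Theorem \ref{thm:marginal}, $kS(X)>lS(Y)$ implies $kf(X)\geq lf(Y)$ for all positive integers $k,l$. Hence $f(X)/S(X)\geq f(Y)/S(Y)$, and by symmetry the ratio is a constant $C$. Continuity extends $f=CS$ to all objects.
\end{proof}

\section{Attainability of the free energy}

\subsection{Catalysts and their correlations}

We turn to catalysts that are returned intact but become correlated with the system.

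\begin{definition}[Correlated catalysis \cite{WGE}]
A \emph{correlated-catalytic transition} from $(\rho_0,\sigma_0)$ to $(\rho,\sigma)$ consists of an object $(\gamma,\tau)$ and a channel $G$ such that $G(\sigma_0\otimes\tau)=\sigma\otimes\tau$ and the state $\eta=G(\rho_0\otimes\gamma)$ has marginals $\rho$ and $\gamma$. We call the transition \emph{separable} or \emph{classically correlated} if $\eta$ is. We call it \emph{discord-free} if $\eta=\sum_x\proj x\otimes\eta_x$ for an orthonormal basis $\eb=\{\ket x\}$ of the system.
\end{definition}

Classically correlated transitions are discord-free, and discord-free transitions are separable. The basis $\eb$ is necessarily an eigenbasis of $\rho$. No condition is placed on the dimension, the Hamiltonian or the coherence of the catalyst.

\begin{theorem}[Shiraishi and Sagawa \cite{SS}]\label{thm:SS}
If $S(\rho_0\|\sigma_0)\geq S(\rho\|\sigma)$, there are correlated-catalytic transitions from $(\rho_0,\sigma_0)$ to $(\tilde\rho,\sigma)$ with $\tilde\rho$ arbitrarily close to $\rho$.
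\end{theorem}

Reference \cite{SS} uses one system for input and output. To obtain the form above, apply its Theorem 1 to $\rho_0\otimes\sigma$ and $\sigma_0\otimes\rho$ with Gibbs state $\sigma_0\otimes\sigma$. In Appendix \ref{app:sep} we show that the entanglement in such a transition can be removed.

\begin{theorem}[Separable correlations suffice]\label{thm:sep}
If $\rho$ has full rank and $S(\rho_0\|\sigma_0)>S(\rho\|\sigma)$, there is a separable correlated-catalytic transition from $(\rho_0,\sigma_0)$ to $(\rho,\sigma)$.
\end{theorem}

\subsection{The work cost without discord}

For $W>0$, a \emph{battery} holding work $W$ is the qubit object
\begin{equation}
B_W=\big(\proj1,\ (1-e^{-W})\proj0+e^{-W}\proj1\big).
\end{equation}
Write $S_{\max}(\rho\|\sigma)=\log\min\{c:\rho\leq c\sigma\}$. On $B_W$, each of $S$, $\BS$ and $S_{\max}$ equals $W$. The \emph{work cost} of an object, for a given class of transitions, is the infimum of those $W$ for which the object can be reached from $B_W$. By Theorem \ref{thm:sep} and the monotonicity of $S$, the cost of a full-rank state for separable transitions is its free energy.

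Let $W_{\rm cl}(\rho,\sigma)$ be the cost for discord-free transitions. For a basis $\eb$ define the threshold
\begin{equation}
T_\eb(\sigma)=\min\{S_{\max}(\chi\|\sigma):\chi\text{ a state diagonal in }\eb\}.
\end{equation}

\begin{result}[Exact work cost]\label{res:cost}
Let $\rho$ and $\sigma$ have full rank. Every discord-free transition from an object $(\rho_0,\sigma_0)$ to $(\rho,\sigma)$ with basis $\eb$ satisfies
\begin{equation}\label{eq:nec}
\BS(\rho_0\|\sigma_0)\geq S_\eb(\rho\|\sigma),\quad S_{\max}(\rho_0\|\sigma_0)\geq T_\eb(\sigma).
\end{equation}
For a battery these bounds are tight:
\begin{equation}\label{eq:cost}
W_{\rm cl}(\rho,\sigma)=\inf_\eb\max\{S_\eb(\rho\|\sigma),\,T_\eb(\sigma)\},
\end{equation}
where $\eb$ runs over the eigenbases of $\rho$. The cost for classically correlated transitions is the same.
\end{result}

If $\rho$ is non-degenerate, its eigenbasis is unique up to phases and the infimum can be dropped. For achievability we need the following lemma, which is proved in Appendix \ref{app:ladder}.

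\begin{lemma}[Ladder]\label{lem:ladder}
Let $\Gamma,\Sigma,Q$ be states of one system, the first two of full rank. Let $w>\max\{\BS(\Gamma\|\Sigma),S_{\max}(Q\|\Sigma)\}$ and $\varepsilon>0$. Then there are strictly positive distributions $\pi,\nu$ on a finite classical register, and a channel $\Lambda_0$ from the register to the system and the register, such that
\begin{equation}
\Lambda_0(\pi)=\sum_a\pi_a\,\Gamma_a\otimes\proj a,\quad\Lambda_0(\nu)\leq e^w\,\Sigma\otimes\nu .
\end{equation}
Here $\Gamma_a=\Gamma$, except on a set of $\pi$-probability at most $\varepsilon$, where $\Gamma_a=Q$.
\end{lemma}

\begin{proof}[Proof of Result \ref{res:cost}]
\emph{Lower bounds.} Additivity and data processing give
\begin{equation}
\BS(\rho_0\|\sigma_0)+\BS(\gamma\|\tau)\geq\BS(\eta\|\sigma\otimes\tau),
\end{equation}
so the first bound follows from \eqref{eq:chain}. For the second, let $W=S_{\max}(\rho_0\|\sigma_0)$ and let $c$ be minimal with $\gamma\leq c\tau$. Positivity of $G$ gives $\eta\leq ce^W\sigma\otimes\tau$. Take a nonzero vector $\ket\varphi$ in the kernel of $c\tau-\gamma$. Then $\bra\varphi\gamma\ket\varphi=c\bra\varphi\tau\ket\varphi>0$. The partial matrix element $\chi=\bra\varphi\eta\ket\varphi/\bra\varphi\gamma\ket\varphi$ is a state diagonal in $\eb$, and $\chi\leq e^W\sigma$.

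\emph{Achievability.} It suffices to find an object $(\gamma,\tau)$ and a channel $\Lambda$, from the catalyst to system and catalyst, such that $\Lambda(\gamma)$ is classically correlated with the correct marginals and
\begin{equation}\label{eq:sub}
\Lambda(\tau)\leq e^W\sigma\otimes\tau .
\end{equation}
Indeed, we can then measure the battery, apply $\Lambda$ on outcome $1$, and prepare $(\sigma\otimes\tau-e^{-W}\Lambda(\tau))/(1-e^{-W})$ on outcome $0$. This is a GP map.

Fix $\eb$ and $W>\max\{S_\eb(\rho\|\sigma),T_\eb(\sigma)\}$. Take $n$ and $\Gamma$ from Theorem \ref{thm:Se}(ii) with $R=W$, and let $\chi$ attain $T_\eb(\sigma)$. Apply Lemma \ref{lem:ladder} with $\Sigma=\sigma^{\otimes n}$, $Q=\chi^{\otimes n}$ and $w=nW$. Let $\xi_k$ be the marginal of $\Lambda_0(\pi)$ on the last $k$ copies and the register, so that $\xi_0=\pi$. Define
\begin{equation}
\gamma=\frac1n\bigoplus_{k=0}^{n-1}\xi_k,\qquad\tau\propto\bigoplus_{k=0}^{n-1}e^{kW}\sigma^{\otimes k}\otimes\nu .
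\end{equation}
The channel $\Lambda$ measures $k$. If $k=0$, it first applies $\Lambda_0$ and sets $k=n$. It then hands out the first of the $k$ copies and moves to sector $k-1$.

Condition \eqref{eq:sub} holds in the output sector $n-1$ by the lemma, and with equality in the other sectors. The state $\Lambda(\gamma)=\frac1n\bigoplus_{k=1}^n\xi_k$ is diagonal in the product of $\eb$ with a basis of the catalyst. Its marginals are $\gamma$ and $\tilde\rho=(1-\varepsilon')\rho+\varepsilon'\chi$ with $\varepsilon'\leq\varepsilon$.

It remains to correct $\tilde\rho$. Given $0<\delta<1$, choose $\varepsilon$ so small that $(1-\delta)\tilde\rho\leq\rho$. Then $r=(\rho-(1-\delta)\tilde\rho)/\delta$ is a state diagonal in $\eb$. Replace $\Lambda$ by $(1-\delta)\Lambda+\delta\,r\otimes\mathrm{id}$. The output stays diagonal in the same product basis, and its marginals are now $\rho$ and $\gamma$. In \eqref{eq:sub}, the factor $e^W$ grows by at most $\delta\norm{\sigma^{-1}}_\infty$. Letting $\delta\to0$ completes the proof.
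\end{proof}

\begin{corollary}[Discord is necessary]\label{cor:gap}
For full-rank $\rho$ and $\sigma$ we have $W_{\rm cl}(\rho,\sigma)=S(\rho\|\sigma)$ if and only if $[\rho,\sigma]=0$. If $[\rho,\sigma]\neq0$, the gap persists when a sufficiently small error in the target is allowed.
\end{corollary}
\begin{proof}
In a common eigenbasis, $T_\eb(\sigma)=0$ and $S_\eb=\BS=S$. Everything else follows from Theorem \ref{thm:Se}(iii) and the continuity of $S$.
\end{proof}

\begin{example}[Unbounded gap on a qubit]
Let $E\geq2$ and $\epsilon=E^{-2}$. Put $\rho=\mathrm{diag}(1-\epsilon,\epsilon)$ and $\ket v=\sqrt\epsilon\ket0+\sqrt{1-\epsilon}\ket1$, and let
\begin{equation}
\sigma=e^{-E}\proj v+(1-e^{-E})(\id-\proj v).
\end{equation}
Since $\bra v\rho\ket v\leq2\epsilon$, we have $-\tr\rho\log\sigma\leq2/E+2e^{-E}$. On the other hand, every diagonal state $\chi$ has $\bra v\chi\ket v\geq\epsilon$, so $T_\eb(\sigma)\geq\log(\epsilon e^E)$. Hence
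\begin{equation}
S(\rho\|\sigma)\leq\frac3E,\qquad W_{\rm cl}(\rho,\sigma)\geq E-2\log E .
\end{equation}
Without any catalyst the cost is $S_{\max}(\rho\|\sigma)\leq E$. As $E\to\infty$, classical correlations thus save a vanishing fraction of this cost, while separable ones save almost all of it.
\end{example}

\begin{example}[A closed form]
Let $\sigma=\lambda\proj-+(1-\lambda)\proj+$ with $0<\lambda<1/2$, and let $\eb=\{\ket0,\ket1\}$. Every diagonal $\chi$ has $\bra-\chi\ket-=1/2$, so $T_\eb(\sigma)=-\log2\lambda$, attained at $\chi=\id/2$. This exceeds $\BS(\id/2\|\sigma)=-\frac12\log(4\lambda(1-\lambda))$. Therefore $W_{\rm cl}(\rho,\sigma)=-\log2\lambda$ for every diagonal $\rho\neq\id/2$ close enough to $\id/2$. Together with the commuting case, this shows that neither term in \eqref{eq:cost} can be omitted.
\end{example}

The obstruction is invisible to additive continuous monotones.

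\begin{corollary}[A unique but incomplete monotone]\label{cor:mono}
Let $f$ have Properties \ref{p:cont} and \ref{p:add} and be non-increasing under classically correlated transitions. Then $f$ is a multiple of $S$. Nevertheless, a strict decrease of $S$ does not guarantee that such a transition exists.
\end{corollary}
\begin{proof}
A trivial catalyst gives Property \ref{p:dpi}. Given a classically correlated $\rho_{12}$, use the catalyst $(\rho_2,\sigma_2)$ and swap it with the second subsystem, as in Ref.\ \cite{WGE}. This is a classically correlated transition to $\rho_1\otimes\rho_2$, so Theorem \ref{thm:unique} applies. The second claim follows from Corollary \ref{cor:gap}.
\end{proof}

\section{Discussion and outlook}

The characterization of Ref.\ \cite{WGE} and the second law conjectured there tolerate different restrictions on correlations. Classical correlations suffice for the characterization. For full-rank targets, separable correlations suffice for the second law, but discord-free ones fail for every target that does not commute with its Hamiltonian. Reference \cite{WGE} pointed out that a failure of the second law would call for monotones that are not additive or not continuous. By Corollary \ref{cor:mono}, this is what happens for classically correlated transitions.

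Under the same restriction, marginal catalysis still attains the free energy while correlated catalysis does not. The proofs show why. A marginal catalyst can be correlated block by block, in an entangled eigenbasis of $\rho^{\otimes m}$. A correlated catalyst hands out one system at a time and is tied to an eigenbasis of $\rho$.

Several questions remain open. For inputs other than a battery we have proved only the necessary conditions \eqref{eq:nec}. We have not treated targets without full rank, or final states that are classical on the catalyst alone. Finally, we know no closed expression for $S_\eb$, even on a qubit.

\appendix

\section{Proof of Theorem \ref{thm:Se}}\label{app:Se}

\subsection{Standard facts}

With respect to the pairing $\tr(gM)$, the dual norms of $N_0$ and $N_1$ are
\begin{equation}
N_0^*(g)=\max_x\norm{g\ket x},\qquad N_1^*(g)=\norm{g\sigma^{1/2}}_2 .
\end{equation}
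In finite dimensions, the duality theorem of complex interpolation \cite[Sec.~4.5]{BL} states that
\begin{equation}\label{eq:dual}
N_\theta(M)=\sup_g|\tr g(\theta)M|,
\end{equation}
where $g$ is admissible with $N_j^*(g(j+it))\leq1$ for $j=0,1$ and all $t$. The choice $g=\id$ shows that $N_\theta(\rho)\geq1$, so $S_\eb\geq0$.

The Poisson kernels of the strip are
\begin{equation}
P_j(\theta,t)=\frac{\sin\pi\theta}{2(\cosh\pi t-(-1)^j\cos\pi\theta)},\quad j=0,1,
\end{equation}
with total masses $1-\theta$ and $\theta$. Every admissible $F$ satisfies $F(\theta)=\sum_j\int P_j(\theta,t)F(j+it)\,dt$. For scalar $F$, subharmonicity bounds $\log|F(\theta)|$ by the same average of $\log|F|$ (Hirschman's lemma, see Ref.\ \cite{SBT}). Applying this to $\tr g(z)F(z)$ and optimizing over $F$ gives, for every admissible $g$,
\begin{multline}\label{eq:hirsch}
\log|\tr g(\theta)\rho|\leq\log N_\theta(\rho)\\
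+\sum_j\int P_j(\theta,t)\log N_j^*(g(j+it))\,dt .
\end{multline}

Finally, let $\omega_m=\int\omega^{\otimes m}d\omega$ be the average over the Hilbert--Schmidt measure on states of dimension $d$. Every permutation-invariant $P\geq0$ obeys \cite{CKR}
\begin{equation}\label{eq:univ}
P\leq(m+1)^{d^2}(\tr P)\,\omega_m .
\end{equation}
The state $\omega_m$ commutes with all $U^{\otimes m}$. By Schur--Weyl duality it commutes with every permutation-invariant operator.

\subsection{Part (i)}

We prove \eqref{eq:chain} with $S_\eb$ replaced by the possibly larger number
\begin{equation}
\overline S=\limsup_{\theta\to0}\frac2\theta\log N_\theta(\rho).
\end{equation}
By mixing $\eta$ with a little of $\rho\otimes\tau$ and using continuity, we may assume that $\eta$ and $\gamma$ have full rank. Put $\Sigma=\sigma\otimes\tau$, $J=\eta^{1/2}\Sigma^{-1}\eta^{1/2}$ and $L=\gamma^{1/2}\tau^{-1}\gamma^{1/2}$, and define
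\begin{equation}
F(z)=\eta^{1/2}J^{(\theta-z)/2}\eta^{1/2},\quad k(z)=\gamma^{1/2}L^{z/2}\gamma^{-1/2}.
\end{equation}
Then $F(\theta)=\eta$, and direct computation gives
\begin{gather}
\norm{\eta^{-1/2}F(it)}_2^2=\norm{\Sigma^{-1/2}F(1+it)}_2^2=\tr\eta J^\theta,\\
k(it)\gamma k(it)^\dagger=k(1+it)\tau k(1+it)^\dagger=\gamma .
\end{gather}
By \eqref{eq:dual}, choose an admissible $g=g_\theta$ with boundary norms at most one such that $\tr g(\theta)\rho$ is real and at least $N_\theta(\rho)-\theta^2$. On the line $z=it$, the form of $\eta$ gives
\begin{equation}
\norm{(g\otimes k)\eta^{1/2}}_2^2=\sum_x\norm{g\ket x}^2\tr k\eta_xk^\dagger\leq1 .
\end{equation}
On the line $z=1+it$ we have $\norm{(g\otimes k)\Sigma^{1/2}}_2\leq1$. The Cauchy--Schwarz inequality and the three-lines theorem, applied to $\tr[(g\otimes k)F]$, yield
\begin{align}\label{eq:three}
|\tr[(g(\theta)\otimes k(\theta))\eta]|&\leq(\tr\eta J^\theta)^{1/2}\nonumber\\
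&=1+\tfrac\theta2\BS(\eta\|\Sigma)+O(\theta^2).
\end{align}

We claim that $g_\theta(\theta)\to\id$ as $\theta\to0$. By the three-lines theorem, each column of $g(\theta)$ has norm at most $\norm{\sigma^{-1}}_\infty^{\theta/2}$, which tends to $1$. Moreover,
\begin{equation}
\sum_x\bra x\rho\ket x\,\re\bra xg(\theta)\ket x\geq1-\theta^2 .
\end{equation}
All weights $\bra x\rho\ket x$ are positive. Hence every diagonal entry of $g(\theta)$ tends to $1$, and so all other entries tend to $0$.

Since $k(\theta)=\id+O(\theta)$, it follows that $(g(\theta)-\id)\otimes(k(\theta)-\id)=o(\theta)$. Therefore
\begin{align*}
\tr[(g(\theta)\otimes k(\theta))\eta]&=\tr g(\theta)\rho+\tr k(\theta)\gamma-1+o(\theta)\\
&=\tr g(\theta)\rho+\tfrac\theta2\BS(\gamma\|\tau)+o(\theta).
\end{align*}
Combining this with \eqref{eq:three} gives
\begin{equation}
N_\theta(\rho)-1\leq\tfrac\theta2\big(\BS(\eta\|\Sigma)-\BS(\gamma\|\tau)\big)+o(\theta).
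\end{equation}
As $\log N_\theta\leq N_\theta-1$, this is the claim.

\subsection{Part (ii)}

Choose $S_\eb(\rho\|\sigma)<R_0<R_1<R_2<R$. There are $\theta$ and an admissible $F$ with $F(\theta)=\rho$ and boundary norms at most $e^{\theta R_0/2}$. On $n$ copies, define $N_0,N_1$ by the basis $\eb^{\otimes n}$ and the state $\Sigma=\sigma^{\otimes n}$. Both norms are multiplicative under tensor products. Apply the Poisson formula to $e^{n(z-\theta)R_1/2}F(z)^{\otimes n}$. The two boundary lines give a decomposition $\rho^{\otimes n}=X+Y$ with
\begin{equation}
\varepsilon:=N_0(X)\leq e^{-n\theta(R_1-R_0)/2},\quad N_1(Y)\leq e^{nR_1/2}.
\end{equation}

Let $\Delta=\sum_x\norm{\bra xX}\,\proj x$, where $x$ now runs over $\eb^{\otimes n}$. Then $\tr\Delta=\varepsilon$. Let $\Delta_j$ be the marginals of $\Delta$. Since $\varepsilon$ is exponentially small and $\rho$ has full rank, $\kappa_j=(\rho/n-\Delta_j)/(1/n-\varepsilon)$ is a diagonal state for large $n$. Define
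\begin{equation}
\Gamma=\Big(1-\frac1n\Big)\rho^{\otimes n}+\Delta+\Big(\frac1n-\varepsilon\Big)\bigotimes_{j=1}^n\kappa_j .
\end{equation}
This is a full-rank diagonal state, and all its marginals equal $\rho$.

From $\Gamma\geq\Delta$ we get $\norm{\Gamma^{-1/2}X}_2^2\leq\varepsilon$. The diagonal matrices $\rho^{\otimes n}$ and $\Gamma$ satisfy $0\leq\rho^{\otimes n}\leq2\Gamma$, so
\begin{equation}
\norm{\Gamma^{-1/2}(\Gamma-\rho^{\otimes n})}_2^2\leq\norm{\Gamma-\rho^{\otimes n}}_1\leq2/n .
\end{equation}
Hence $\delta_n:=\norm{\Gamma^{-1/2}(\Gamma-Y)}_2^2$ tends to $0$.

Take the reverse test \eqref{eq:reverse} of $(\Gamma,\Sigma)$ and expand $Y=\sum_i\ket{v_i}\bra{y_i}$. Since the $\ket{v_i}$ form a basis, $\bra{v_i}\Gamma^{-1}\ket{v_j}=\delta_{ij}/p_i$ and $\bra{v_i}\Sigma^{-1}\ket{v_j}=\delta_{ij}/q_i$. Thus
\begin{equation}
\sum_i\frac{\norm{p_iv_i-y_i}^2}{p_i}=\delta_n,\qquad\sum_i\frac{\norm{y_i}^2}{q_i}\leq e^{nR_1}.
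\end{equation}
By the first relation, the indices with $\norm{y_i}<p_i/2$ have $p$-probability at most $4\delta_n$. By the second, the sum of $p_i^2/q_i$ over the other indices is at most $4e^{nR_1}$. Markov's inequality now shows that the event $p_i/q_i>e^{nR_2}$ has $p$-probability at most $4\delta_n+4e^{-n(R_2-R_1)}$. Moreover, $p_i/q_i\leq\norm{\sigma^{-1}}_\infty^n$ for every $i$. Therefore
\begin{equation}
\BS(\Gamma\|\Sigma)=S(p\|q)\leq nR_2+o(n),
\end{equation}
which proves (ii).

Applying the bound of the previous subsection $n$ times gives $\BS(\Gamma\|\Sigma)\geq n\overline S$. Hence $\overline S\leq S_\eb$, and we also obtain
\begin{equation}\label{eq:limit}
S_\eb(\rho\|\sigma)=\lim_{\theta\to0}\frac2\theta\log N_\theta(\rho).
\end{equation}

\subsection{Part (iii)}

The upper bound is (i) with a trivial second system. For the lower bound we may assume that the dimension is at least two. Fix distinct $\ket x,\ket y\in\eb$, a real $a$ and a complex $s$ with $|s|\leq1$. We insert
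\begin{equation}
g(z)=\rho^{z/2}\sigma^{-z/2}\big(\id+s(e^{az}-1)\ket x\!\bra y\big)
\end{equation}
into \eqref{eq:hirsch}. Below, $C$ denotes constants that depend only on $a$ and $\sigma$. Because $\bra y\rho\ket x=0$,
\begin{equation}
\tr g(\theta)\rho=1+\tfrac\theta2S(\rho\|\sigma)+O(\theta^2).
\end{equation}
On the left boundary, $N_0^*(g(it))^2\leq1+|s|^2a^2t^2$. Since $P_0(\theta,t)\leq\pi\theta/(2\cosh\pi t-2)$, this line contributes at most $C\theta|s|^2$ to \eqref{eq:hirsch}. On the right boundary $z=1+it$,
\begin{equation}
N_1^*(g(z))^2\leq1+2\re[s(e^{az}-1)\psi(z)]+C|s|^2,
\end{equation}
where $\psi(z)=\bra y\sigma^{z/2}\rho\,\sigma^{-z/2}\ket x$. As $\theta\to0$, the kernel $P_1(\theta,t)/\theta$ converges in $L^1$ to $\beta(t)=\pi/(2\cosh\pi t+2)$. Using \eqref{eq:limit}, we find
\begin{gather}
S_\eb(\rho\|\sigma)\geq S(\rho\|\sigma)-2\re(sI)-C|s|^2,\label{eq:gain}\\
I=\int\beta(t)\big(e^{a(1+it)}-1\big)\psi(1+it)\,dt .\nonumber
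\end{gather}
The choice $s=0$ gives $S_\eb\geq S$. If $I\neq0$, a small $s$ of suitable phase gives a strict gain.

Suppose that $I=0$ for all $a$ and all $x\neq y$. Write $I=e^a\Psi(a)-\Psi(0)$, where $\Psi(a)=\int\beta(t)e^{iat}\psi(1+it)\,dt$ is bounded. Letting $a\to-\infty$ gives $\Psi(0)=0$, and hence $\Psi=0$ identically. By uniqueness of the Fourier transform, the entire function $\psi$ vanishes on a line and thus everywhere. Its derivative at $0$ shows that the off-diagonal entries of $[\log\sigma,\rho]$ vanish. The diagonal entries vanish because $\rho$ is diagonal. Hence $[\rho,\sigma]=0$.

So if $[\rho,\sigma]\neq0$, every eigenbasis $\eb$ admits $x,y,a,s$ with a positive gain in \eqref{eq:gain}. For these parameters, the gain is continuous in $(\rho,\eb)$. If the last claim of (iii) failed, there would be states $\rho_k\to\rho$ with eigenbases $\eb_k$ and $S_{\eb_k}(\rho_k\|\sigma)-S(\rho_k\|\sigma)\to0$. A subsequence of the $\eb_k$ would converge to an eigenbasis of $\rho$, contradicting this continuity.

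\subsection{Part (iv)}

Let $\eb_m$ be a common eigenbasis of $\rho^{\otimes m}$ and $\omega_m$. Let $M$ be permutation invariant and put $P=(MM^\dagger)^{1/2}$. The Cauchy--Schwarz inequality and \eqref{eq:univ} give
\begin{equation}
N_0(M)^2\leq\tr\omega_m^{-1}P^2\leq(m+1)^{d^2}\norm M_1^2 .
\end{equation}
Consider $F(z)=(\sigma^{(z-\theta)/2}\rho^{1-(z-\theta)/2})^{\otimes m}$, for which $F(\theta)=\rho^{\otimes m}$. Its norms on the two boundary lines are at most
\begin{align*}
a_0&=(m+1)^{d^2/2}\,\norm{\sigma^{-\theta/2}\rho^{1+\theta/2}}_1^m,\\
a_1&=\norm{\sigma^{-\theta/2}\rho^{(1+\theta)/2}}_2^m .
\end{align*}
Multiplying $F$ by $(a_0/a_1)^{z-\theta}$ shows that $N_\theta(\rho^{\otimes m})\leq a_0^{1-\theta}a_1^\theta$.

For $\rho>0$ one has $\norm{\rho+Z}_1=1+\re\tr Z+O(\norm Z_1^2)$. The trace norm in $a_0$ is therefore $1+\frac\theta2S(\rho\|\sigma)+O(\theta^2)$. The norm in $a_1$ is $1+O(\theta)$. With error terms independent of $m$, we obtain
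\begin{equation*}
\frac{S_{\eb_m}(\rho^{\otimes m}\|\sigma^{\otimes m})}m\leq S(\rho\|\sigma)+O(\theta)+\frac{d^2\log(m+1)}{m\theta}.
\end{equation*}
Now take $\theta=m^{-1/2}$. The matching lower bound is part (iii). \qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

We first make the transition exact and bound its final state from below. Write $\rho=(1-\delta)\rho_1+\delta\sigma$, with $\delta>0$ so small that $\rho_1$ is a state and $S(\rho_1\|\sigma)<S(\rho_0\|\sigma_0)$. Theorem \ref{thm:SS} gives a catalyst $(\gamma,\tau)$ and a map $G_1$ whose output $\tilde\rho$ is arbitrarily close to $\rho_1$. For $\tilde\rho$ close enough, $r=\sigma+(1-\delta)(\rho_1-\tilde\rho)/\delta$ is a full-rank state, and Lemma \ref{lem:corr} gives a channel $G_2$ from $(\rho_0,\sigma_0)$ to $(r,\sigma)$. The GP map $G=(1-\delta)G_1+\delta\,G_2\otimes\mathrm{id}$ produces a state $\eta$ with marginals $\rho$ and $\gamma$, and $\eta\geq2c\,\id\otimes\gamma$ for some $c>0$.

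Now use $N$ copies $A_1,\dots,A_N$ of the catalyst, and apply $G$ to the system and one copy chosen uniformly at random. This is again a correlated-catalytic transition to $(\rho,\sigma)$. Restrict each copy to the support of $\gamma$ and put $X=\gamma^{-1/2}\eta\gamma^{-1/2}\geq2c\,\id$. The final state is obtained by local conjugation with $(\gamma^{1/2})^{\otimes N}$ from
\begin{equation}
X^{(N)}=\frac1N\sum_{j=1}^NX_{SA_j}.
\end{equation}
It therefore suffices to show that $X^{(N)}$ is separable between the system and the catalyst for large $N$.

Take a finite informationally complete measurement $\{M_y\}$ on the support of $\gamma$. Expand $X=\sum_yX_y\otimes M_y$ with Hermitian $X_y$, and let $K=\max_y\norm{X_y}_\infty$. For a string $\mathbf y=(y_1,\dots,y_N)$, put $\bar X_{\mathbf y}=\frac1N\sum_jX_{y_j}$ and $M_{\mathbf y}=\bigotimes_jM_{y_j}$. Call $\mathbf y$ good if $\bar X_{\mathbf y}\geq c\,\id$ and bad otherwise. Let $M_{\rm bad}$ be the sum of $M_{\mathbf y}$ over all bad strings. Then
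\begin{align}\label{eq:sepdec}
X^{(N)}={}&\sum_{\rm good}(\bar X_{\mathbf y}-c\id)\otimes M_{\mathbf y}+\sum_{\rm bad}(\bar X_{\mathbf y}+K\id)\otimes M_{\mathbf y}\nonumber\\
&+\id\otimes\big(c\id-(c+K)M_{\rm bad}\big).
\end{align}

If a state $\omega^{\otimes N}$ is measured, the matrices $X_{y_j}$ are independent and bounded, with mean $\tr_A[X(\id\otimes\omega)]\geq2c\,\id$. Hoeffding's inequality for their entries shows that $\tr M_{\rm bad}\,\omega^{\otimes N}$ is exponentially small in $N$, uniformly in $\omega$. The operator $M_{\rm bad}$ is permutation invariant, so its norm is attained on a permutation-invariant state. By \eqref{eq:univ}, $\norm{M_{\rm bad}}_\infty\to0$. For large $N$, every term of \eqref{eq:sepdec} is thus a tensor product of positive operators. \qed

\section{Proof of Lemma \ref{lem:ladder}}\label{app:ladder}

The register will be a ladder that pays the fluctuating cost of the reverse test. A reservoir at each end replaces the missing part of an infinite ladder.

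Take $p_i,q_i,\ket{v_i}$ from \eqref{eq:reverse}. Fix $0<s<w-\BS(\Gamma\|\Sigma)$ and put $k_i=\lceil(\log(p_i/q_i)-w)/s\rceil$. Then
\begin{equation}\label{eq:steps}
e^{-sk_i}p_i\leq e^wq_i,\qquad\sum_ip_ik_i<0 .
\end{equation}
Let $K=\max_i|k_i|$ and $u_\pm=\sum_ip_i\max\{\mp k_i,0\}$, so that $u_+>u_-\geq0$. The register consists of levels $1,\dots,L$ with $L\geq K$, top sites $t_1,\dots,t_M$ and bottom sites $b_1,\dots,b_M$. The claims are homogeneous in $\pi$ and in $\nu$, so we normalize them only at the end. Give $\pi$ the value $1$ on each level and $u_+$ on each reservoir site.

\emph{The channel.} We specify flows between sites, each of which carries a state.
\begin{itemize}
\item For each level $a$ and each $i$, a flow $p_i$ carrying $\proj{v_i}$ enters $a$. It comes from $a+k_i$ if this is a level, from $t_M$ if $a+k_i>L$, and from $b_M$ if $a+k_i<1$.
\item For each level $a$ and each $i$, a flow $p_i$ carrying $Q$ goes from $a$ to $t_1$ if $a-k_i>L$, and from $a$ to $b_1$ if $a-k_i<1$.
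\item Flows $u_+$ go from $t_j$ to $t_{j+1}$ and from $b_j$ to $b_{j+1}$, and a flow $u_+-u_-$ goes from $t_M$ to $b_1$. All of these carry $Q$.
\end{itemize}
The levels send a total of $u_+$ to $t_1$ and $u_-$ to $b_1$. They receive $u_-$ from $t_M$ and $u_+$ from $b_M$. Hence the inflow and the outflow at every site both equal its weight under $\pi$.

The channel $\Lambda_0$ reads the site, follows an outgoing flow with probability proportional to its size, and emits the state carried by that flow. Then $\Lambda_0(\pi)$ has the stated form, with $\Gamma_a=\Gamma$ on the levels and $\Gamma_a=Q$ on the reservoirs. After normalization, the reservoirs have probability $2Mu_+/(L+2Mu_+)$.

\emph{The Gibbs weights.} Let $\kappa=w-S_{\max}(Q\|\Sigma)>0$ and $Z=Ke^{sK}+u_+$. Define
\begin{equation*}
\nu(a)=e^{-sa},\quad\nu(b_j)=Ze^{-(j-1)\kappa},\quad\nu(t_j)=e^{-sL}\nu(b_j).
\end{equation*}
Choose $M$ so large that $\nu(b_M)\leq u_+e^{-sK}$. This choice does not depend on $L$. We check $\Lambda_0(\nu)\leq e^w\Sigma\otimes\nu$ at each site of the output register.

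Consider the flow with label $i$ into a level $a$. Whether its source is a level, $t_M$ or $b_M$, the ratio $\nu/\pi$ at the source is at most $e^{-s(a+k_i)}$. By \eqref{eq:steps}, the block of $\Lambda_0(\nu)$ at $a$ is therefore at most
\begin{equation}
\sum_ie^{-s(a+k_i)}p_i\proj{v_i}\leq e^w\nu(a)\,\Sigma .
\end{equation}
The $\nu$-weight arriving at $t_1$ comes from the top $K$ levels and is at most $Ke^{sK}e^{-sL}\leq\nu(t_1)$. The weight arriving at $b_1$ is at most $K+\nu(t_M)\leq\nu(b_1)$. In both cases the claim follows from $Q\leq e^w\Sigma$. At the remaining reservoir sites, the arriving weight is $e^\kappa$ times the weight of the site, and $e^\kappa Q\leq e^w\Sigma$.

Taking $L$ large makes the probability of the reservoirs at most $\varepsilon$. \qed

\end{document}
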